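# Topological entropy of switched nonlinear systems: bounds from compound Jacobian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general entropy bounds of Yang, Liberzon, and Hespanha for switched nonlinear systems in $\mathbb R^n$ are improved from both sides. Under the original hypotheses, $n$ times the matrix measure of the Jacobian is replaced by a combination of its trace and $n-1$ times its matrix measure. When the Jacobians are uniformly continuous near the reachable sets, a sharper upper bound is obtained from the matrix measures of their compounds, averaged along an order that can only decrease in time. A lower bound of the same form is obtained from the orders that admit an invariant quadratic cone. For every switching signal, and with Euclidean norms, the first upper bound is attained by linear time-invariant modes and the second by linear time-varying modes. The continuity assumption cannot be dropped when $n\ge 41$. The bounds are compared on three examples, including a switched Lotka–Volterra model.

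## I. Introduction

Topological entropy measures how fast the number of trajectories distinguishable at a finite resolution grows with time. It was introduced by Adler, Konheim, and McAndrew [1], put in metric form by Bowen [2], and extended to time-varying maps by Kolyada and Snoha [3]. In control theory it governs the data rate needed to observe a system over a digital channel (see, e.g., [4]).

For switched linear systems, entropy formulae and bounds in terms of the active times of the modes were found in [5], [6]. Yang, Liberzon, and Hespanha [7, Th. 1] treated nonlinear modes and proved

$$\max\Big\{\limsup_{t\to\infty}\sum_p\check\chi_p\rho_p(t),\,0\Big\}\le h(f_\sigma,K)\le\max\Big\{\limsup_{t\to\infty}\sum_p n\hat\mu_p\rho_p(t),\,0\Big\}.\tag{1}$$

Here $\rho_p$ is the active rate of mode $p$, and the sums run over the strongly persistent modes. The finite constants $\check\chi_p$ and $\hat\mu_p$ are asymptotic bounds on the trace and the matrix measure of the Jacobian. Yang and Liberzon [8] later obtained related bounds for time-varying systems, again with the trace below and the factor $n$ above. These upper bounds charge every direction at the fastest rate, and the lower bounds vanish when volume contracts.

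For time-invariant systems on compact sets, the factor $n$ is avoided by using products of singular values, an idea going back to Ruelle [9] and Douady and Oesterlé [10]. Pogromsky and Matveev [11], [4] developed it through the direct Lyapunov method, including for time-varying systems on compact invariant sets. Such estimates use growth rates that hold uniformly over time windows. In contrast, (1) lets a long contraction offset a long subsequent expansion. The aim of this paper is to obtain both savings at once, for arbitrary switching signals.

Section II introduces the average in which the new bounds are expressed. Section III states three bounds:

- an upper bound that needs no hypothesis beyond those of (1);
- a sharper upper bound for Jacobians that are uniformly continuous near the reachable sets, as they are for time-invariant modes with uniformly bounded solutions;
- a lower bound that contains the one in (1) and, under a cone condition, can be positive when volume contracts.

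Section IV shows that the upper bounds are attained by linear modes, possibly time-varying, and that the continuity assumption is needed in high dimension. Examples follow in Section V, proofs in Section VI, and a summary in Section VII.

*Notations:* The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean norm and its induced norm. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, and $\|\cdot\|_*$ is their sum. We write $\operatorname{co}$ for convex hull, $\operatorname{vol}$ for volume, and $a^+:=\max\{a,0\}$. Logarithms are natural.

## II. Preliminaries

Let $\mathcal P$ be a finite set. Let $\sigma:[0,\infty)\to\mathcal P$ be right-continuous and piecewise constant, with finitely many switches on bounded intervals. We study

$$\dot x=f_{\sigma(t)}(t,x),\qquad x\in\mathbb R^n.\tag{2}$$

The modes may depend on time, which covers the settings of both [7] and [8]. We assume that $f_p$ and $J_xf_p$ are continuous, except at a locally finite set of times to which they extend continuously from each side. We also assume that (2) is forward complete.

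Write $\xi(t,x)$ for the solution with $\xi(0,x)=x$, and put $A(t,v):=J_xf_{\sigma(t)}(t,v)$. Let $\Phi(t,s,x)$ be the transition matrix of $\dot z=A(t,\xi(t,x))z$. Each $\xi(t,\cdot)$ is a $C^1$ diffeomorphism onto an open set, and the map $\xi(s,x)\mapsto\xi(t,x)$ has Jacobian $\Phi(t,s,x)$.

### A. Entropy definitions

The initial set $K$ is compact with nonempty interior. Let

$$d_T(x,\bar x):=\max_{t\in[0,T]}|\xi(t,x)-\xi(t,\bar x)|,$$

and let $S(\varepsilon,T)$ be the least number of open $d_T$-balls of radius $\varepsilon$, centered in $K$, that cover $K$. The *topological entropy* is

$$h(f_\sigma,K):=\lim_{\varepsilon\searrow0}\limsup_{T\to\infty}\frac1T\log S(\varepsilon,T).$$

### B. Active times, persistent modes, and order schedules

As in [7], the *active time* $\tau_p(t)$ is the length of $\{s\in[0,t]:\sigma(s)=p\}$. The *active rate* is $\rho_p(t):=\tau_p(t)/t$, and $\hat\rho_p:=\limsup_{t\to\infty}\rho_p(t)$. The set $\mathcal P_\infty$ of *persistent* modes consists of those active at arbitrarily large times. The set $\mathcal P_\infty^+$ of *strongly persistent* modes consists of those with $\hat\rho_p>0$.

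An *order schedule* is a nonincreasing function $\kappa:[0,T]\to\{0,\dots,n\}$. Let $\mathcal D\subset\{1,\dots,n\}$, and let real numbers $c_p^k$ be given for $k\in\mathcal D$ and $p\in\mathcal P_\infty$. Throughout, constants with $k=0$ or $p\notin\mathcal P_\infty$ are taken to be zero. Define

$$\Lambda_\sigma^{\mathcal D}(c):=\limsup_{T\to\infty}\frac1T\max_\kappa\int_0^Tc_{\sigma(t)}^{\kappa(t)}\,dt,\tag{3}$$

where $\kappa$ ranges over the schedules with values in $\mathcal D\cup\{0\}$. This quantity is nondecreasing in $c$.

When $\mathcal D=\{1,\dots,n\}$ we write $\Lambda_\sigma(c)$. Let $t_k$ be the length of $\{\kappa\ge k\}$. The modes outside $\mathcal P_\infty^+$ have active time $o(T)$, so

$$\Lambda_\sigma(c)=\limsup_{T\to\infty}\frac1T\max_{0\le t_n\le\dots\le t_1\le T}\ \sum_{k=1}^n\sum_{p\in\mathcal P_\infty^+}(c_p^k-c_p^{k-1})\,\tau_p(t_k).\tag{4}$$

### C. Compound matrices and dominant orders

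For $M\in\mathbb R^{n\times n}$, the *multiplicative compound* $M^{(k)}$ is the induced map on $\bigwedge^k\mathbb R^n$. It satisfies $\|M^{(k)}\|=s_1(M)\cdots s_k(M)$. The *additive compound* of $A$ is $A^{[k]}:=\frac{d}{dt}(I+tA)^{(k)}|_{t=0}$. In particular, $A^{[1]}=A$ and $A^{[n]}=\operatorname{tr}A$.

Fix any norm on each $\bigwedge^k\mathbb R^n$. Let $\|\cdot\|_k$ be the induced norm and $\mu_k(B):=\lim_{t\searrow0}(\|I+tB\|_k-1)/t$ its matrix measure, and write $\mu:=\mu_1$. For Euclidean norms, $\mu_k(A^{[k]})$ is the sum of the $k$ largest eigenvalues of $(A+A^\top)/2$. Since $\Phi^{(k)}$ is the transition matrix generated by $A^{[k]}$, Coppel's inequality gives

$$\log\|\Phi(t,s,x)^{(k)}\|_k\le\int_s^t\mu_k\big(A(r,\xi(r,x))^{[k]}\big)\,dr,\qquad s\le t.\tag{5}$$

See [12] for these facts.

Let $Q_k:=\operatorname{diag}(I_k,-I_{n-k})$ and $\mathcal C_k:=\{z:z^\top Q_kz\ge0\}$. We call $A$ *$k$-dominant* if $z^\top Q_kAz\ge0$ whenever $z^\top Q_kz=0$. This is a nonstrict form of the cone condition in [13], [14]. It is convex in $A$, and every matrix is $n$-dominant. Finally, put

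$$\chi_k(A):=\operatorname{tr}A_{11}-\|A_{12}\|_*,$$

where $[A_{11}\ A_{12}]$ consists of the first $k$ rows of $A$ and $A_{11}$ is $k\times k$. Thus $\chi_n(A)=\operatorname{tr}A$.

## III. Entropy of general switched nonlinear systems

One of our bounds uses the following condition.

**Assumption 1.** As $r\searrow0$,
$$\omega(r):=\sup\{\|A(t,w)-A(t,v)\|:\ t\ge0,\ v\in\xi(t,K),\ |w-v|\le r\}\to0.$$

This holds if the modes are time-invariant and $\bigcup_t\xi(t,K)$ is bounded. It also holds for linear modes and for modes with uniformly bounded second derivatives in $x$.

Our main result is proved in Subsection VI-C. In its statement, limits in $t$ are taken over $t\to\infty$ with $\sigma(t)=p$.

**Theorem 1.** *Let $\sigma$ be any switching signal.*

*1) Suppose that, for each $p\in\mathcal P_\infty$, real numbers $\hat\mu_p$ and $\hat\chi_p$ satisfy*

$$\hat\mu_p\ge\limsup_t\max_{v\in\xi(t,\operatorname{co}K)}\mu(A(t,v)),\qquad\hat\chi_p\ge\limsup_t\max_{v\in\xi(t,\operatorname{co}K)}\operatorname{tr}A(t,v).\tag{6}$$

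*Then*

$$h(f_\sigma,K)\le\limsup_{T\to\infty}\frac1T\max_{0\le s\le t\le T}\sum_{p\in\mathcal P_\infty^+}\Big(\hat\chi_p\tau_p(s)+(n-1)\hat\mu_p\big(\tau_p(t)-\tau_p(s)\big)\Big).\tag{7}$$

*2) Suppose that Assumption 1 holds and that, for each $p\in\mathcal P_\infty$ and $1\le k\le n$, a real number $\hat\mu_p^k$ satisfies*

$$\hat\mu_p^k\ge\limsup_t\max_{v\in\xi(t,K)}\mu_k\big(A(t,v)^{[k]}\big).\tag{8}$$

*Then*

$$h(f_\sigma,K)\le\Lambda_\sigma\big((\hat\mu_p^k)\big).\tag{9}$$

*3) Let $\mathcal D$ be a set of orders $k$ such that $A(t,v)$ is $k$-dominant for all large $t$ and all $v\in\operatorname{co}\xi(t,K)$. Suppose that, for each $p\in\mathcal P_\infty$ and $k\in\mathcal D$, a real number $\check\chi_p^k$ satisfies*

$$\check\chi_p^k\le\liminf_t\min_{v\in\xi(t,K)}\chi_k(A(t,v)).\tag{10}$$

*Then*

$$h(f_\sigma,K)\ge\Lambda_\sigma^{\mathcal D}\big((\check\chi_p^k)\big).\tag{11}$$

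The order decreases for a simple reason. A direction needs to be resolved only up to the time at which its stretching peaks, so fewer directions count as time passes.

**Remark 1.** To compare with (1), we use the identity [6, Lemma 1]
$$\limsup_{T\to\infty}\frac1T\max_{t\le T}\sum_pc_p\tau_p(t)=\Big(\limsup_{t\to\infty}\sum_pc_p\rho_p(t)\Big)^+.$$

1. Since $\operatorname{tr}A\le n\mu(A)$, one can always take $\hat\chi_p\le n\hat\mu_p$. So part 1 needs only the hypotheses of (1). The choice $\hat\chi_p=n\hat\mu_p$ gives the upper bound in (1). Indeed, by (4), the right side of (7) is $\Lambda_\sigma(c)$ with $c_p^k=k\hat\mu_p$ for $k<n$ and $c_p^n=\hat\chi_p$.
2. Give $\bigwedge^k\mathbb R^n$ the norm whose unit ball is the convex hull of the wedge products of unit vectors for the norm defining $\mu$. Then $\|M^{(k)}\|_k\le\|M\|_1^k$, and hence $\mu_k(A^{[k]})\le k\mu(A)$. So (9) contains (7) under Assumption 1.
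3. The choice $\mathcal D=\{n\}$ needs no cone condition and gives the lower bound in (1).
4. For one time-varying mode and convex $K$, (7) replaces the bound $n\hat\mu^+$ of [8, Th. 1] by $\max\{0,(n-1)\hat\mu,\hat\chi\}$.

Part 2 is a consequence of the following estimate along individual trajectories, proved in Subsection VI-B.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $a^1,\dots,a^n$ be bounded functions on $[0,\infty)\times K$, measurable in $t$, and put $a^0:=0$. Suppose that, for some $C\ge0$,*

$$\log\|\Phi(t,s,x)^{(k)}\|\le C+\int_s^ta^k(r,x)\,dr\qquad\forall\,0\le s\le t,\ x\in K,\ 1\le k\le n.\tag{12}$$

*Then*

$$h(f_\sigma,K)\le\limsup_{T\to\infty}\frac1T\sup_{x\in K}\max_\kappa\int_0^Ta^{\kappa(t)}(t,x)\,dt.\tag{13}$$

The constant $C$ absorbs bounded Lyapunov-like functions and uniformly equivalent metrics. For constant $a^k$, (13) becomes $\max_ka^k$, a bound of the type developed in [11], [4].

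The bounds simplify when the active rates converge, or when less is known about $\sigma$.

**Corollary 1.** *If all active rates converge, then*
$$\Lambda_\sigma^{\mathcal D}(c)=\max_{k\in\mathcal D\cup\{0\}}\sum_{p\in\mathcal P_\infty^+}c_p^k\hat\rho_p.$$
*For arbitrary $\sigma$, and with $c_p^*:=\max_{0\le k\le n}c_p^k$, we have*
$$\Lambda_\sigma(c)\le\min\Big\{\sum_{p\in\mathcal P_\infty^+}c_p^*\hat\rho_p,\ \max_{p\in\mathcal P_\infty^+}c_p^*\Big\}.$$

*Proof.* If the rates converge, then $\sup_{t\le T}|\tau_p(t)-\hat\rho_pt|=o(T)$. A schedule has at most $n$ jumps, so the integral in (3) equals $\int_0^T\sum_pc_p^{\kappa(t)}\hat\rho_p\,dt+o(T)$, uniformly in $\kappa$. The latter integral is maximized by a constant schedule. The second statement follows from $c_p^k\le c_p^*$ and $c_p^*\ge0$. ∎

The upper and lower bounds approach each other for weakly coupled systems.

**Corollary 2.** *Let $f_p(x)=\operatorname{diag}(\alpha_p^1,\dots,\alpha_p^n)\,x+g_p(x)$, with $J_xg_p$ uniformly continuous. Suppose that $\|J_xg_p\|\le\gamma$ and $\alpha_p^k-\alpha_p^{k+1}\ge2\gamma$ for all $p$ and $k<n$, where $\gamma\ge0$. With $c_p^k:=\alpha_p^1+\dots+\alpha_p^k$, every switching signal satisfies*
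$$|h(f_\sigma,K)-\Lambda_\sigma(c)|\le n\gamma.$$

*Proof.* If $z^\top Q_kz=0$, then
$$z^\top Q_kJ_xf_p\,z\ge\tfrac12(\alpha_p^k-\alpha_p^{k+1})|z|^2-\gamma|z|^2\ge0,$$
so all orders are dominant. Apply (9) and (11) with Euclidean norms, $\hat\mu_p^k=c_p^k+k\gamma$, and $\check\chi_p^k=c_p^k-n\gamma$. ∎

The case $\gamma=0$ also follows from the formula for diagonal linear systems in [5].

## IV. Sharpness of the upper bounds

All norms in this section are Euclidean. The mean of the $k$ largest eigenvalues of a symmetric matrix is nonincreasing in $k$. Hence the smallest constants allowed in (8), when finite, have $\hat\mu_p^k/k$ nonincreasing in $k$. The next result, proved in Subsection VI-D, shows that no better bound can be deduced from such constants and $\sigma$ within the class (2).

**Theorem 3.**

*1) Let $\sigma$ and $K$ be arbitrary, and let $c_p^k/k$ be nonincreasing in $k$ for each $p$. There are linear time-varying modes that satisfy (8) with $\hat\mu_p^k=c_p^k$ and give equality in (9). If $c_p^k-c_p^{k-1}$ is nonincreasing in $k$, they can be taken time-invariant. Likewise, whenever $\hat\chi_p\le n\hat\mu_p$, there are linear time-invariant modes that satisfy (6) and give equality in (7).*

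*2) For every $n\ge2$, there is a smooth, globally Lipschitz, time-invariant vector field $f$ on $\mathbb R^n$ with $\mu_k(J_xf(x)^{[k]})\le12$ for all $x$ and $k$, whose entropy on the ball $K=\{|x|\le2\}$ is at least $(n-1)\log2/\log10$.*

For $n\ge41$ this entropy exceeds $12$, so (9) is false without Assumption 1. In that generality, a factor proportional to $n$, as in (7), is unavoidable.

## V. Numerical examples

We use the two signals of [7], which alternate between modes 1 and 2, starting in mode 1. The signal $\sigma_1$ switches every $1000$ time units, so its active rates converge to $1/2$. The signal $\sigma_2$ switches at $1,10,90,810,\dots$. From its second switch on, the mode being left has active rate $0.9$.

**Example 1.** Consider the Lotka–Volterra model of [7, Example 1],
$$\dot x_1=(r_\sigma^1-x_1+0.1x_2)x_1,\qquad\dot x_2=(r_\sigma^2+0.1x_1-x_2)x_2,$$
with $r_1=(-1,2)$, $r_2=(3,-1)$, and $K$ in the nonnegative quadrant. Solutions from $\operatorname{co}K$ are uniformly bounded, so a distant cutoff makes the system forward complete without affecting them.

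We take $(\hat\mu_1,\hat\mu_2)=(7/3,29/9)$ from [7]. The trace is $r_p^1+r_p^2-1.9(x_1+x_2)$, so we can take $(\hat\chi_1,\hat\chi_2)=(1,2)$. The maximum in (7) occurs at $s=0$, $t=T$, and the upper bound in (1) is halved.

**Example 2.** Let $f_p(x)=D_px+0.1(\sin x_2,\sin x_3,\sin x_1)$ on $\mathbb R^3$, with $D_1=\operatorname{diag}(4,1,-8)$, $D_2=\operatorname{diag}(-1,-3,-8)$, and signal $\sigma_1$. The order $1$ is dominant, and we can take
$$(\hat\mu_1^k)=(4.1,\,5.2,\,-3),\qquad(\hat\mu_2^k)=(-0.9,\,-3.8,\,-12),\qquad(\check\chi_1^1,\check\chi_2^1)=(3.9,\,-1.1).$$
Theorem 1 and Corollary 1 give $1.4\le h\le1.6$. With the same matrix measure bounds, (1) gives $0\le h\le4.8$.

**Example 3.** Take the linear modes $\operatorname{diag}(1,1)$ and $\operatorname{diag}(3,-3)$ with signal $\sigma_2$. By Corollary 2, $h=\limsup_TF(T)/T$, where
$$F(T)=\tau_1(T)+3\tau_2(T)+\max_{s\le T}\big(\tau_1(s)-3\tau_2(s)\big).$$
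When mode 2 ends at $T\ge810$, the maximum occurs at $s=T/9$, and $F(T)/T=43/15$. The ratio increases during mode 2, and $F$ has slope at most $2$ during mode 1. Hence $h=43/15$. Constant schedules give only $2.8$, so (9) would be false if it were restricted to them.

| Example | Signal | Lower bound (1) | New lower bound | New upper bound | Upper bound (1) |
|---|---|---|---|---|---|
| 1 | $\sigma_1$ | 0 | 0 | 2.78 | 5.56 |
| 1 | $\sigma_2$ | 0 | 0 | 3.14 | 6.27 |
| 2 | $\sigma_1$ | 0 | 1.4 | 1.6 | 4.8 |
| 3 | $\sigma_2$ | 1.8 | 43/15 | 43/15 | 5.6 |

## VI. Proofs of main results

### A. Technical preliminaries

Let $H$ be compact, fix $k$, and suppose that, for all $p\in\mathcal P_\infty$,
$$c_p\ge\limsup_{t\to\infty:\,\sigma(t)=p}\ \max_{v\in\xi(t,H)}\mu_k\big(A(t,v)^{[k]}\big).$$
Given $\delta>0$, the integrand in (5) is at most $c_{\sigma(r)}+\delta$ for all $x\in H$ and all large $r$. It is bounded on the remaining time interval. By equivalence of norms, there is $C\ge0$ such that

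$$\log\|\Phi(t,s,x)^{(k)}\|\le C+\int_s^t(c_{\sigma(r)}+\delta)\,dr\qquad\forall\,0\le s\le t,\ x\in H.\tag{14}$$

Next, for $t_1,\dots,t_n\in[0,T]$, let
$$\Psi(x):=\big(\xi_1(t_1,x),\dots,\xi_n(t_n,x)\big),$$
which reads each coordinate of the solution at its own time. This map sends a $d_T$-ball of radius $\varepsilon$ into a cube of side $2\varepsilon$. Therefore

$$S(\varepsilon,T)\ge(2\varepsilon)^{-n}\operatorname{vol}\Psi(K).\tag{15}$$

The following two lemmas are proved in the Appendix.

**Lemma 1.** *Let $\ell_j^1\ge\dots\ge\ell_j^n$ be real numbers for $0\le j<N$, and put $m^i:=\max_{0\le J\le N}\sum_{j<J}\ell_j^i$. There are $u_0,\dots,u_N\ge0$ such that, for every $i$,*
$$u_0+\sum_{j=0}^{N-1}(\ell_j^i+u_{j+1}-u_j)^+\le m^i.$$

**Lemma 2.** *If $B(t)$ is piecewise continuous and $k$-dominant on an interval, then $\mathcal C_k$ is forward invariant for $\dot z=B(t)z$ on that interval.*

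### B. Proof of Theorem 2

We cover images of small sets using singular values, as in [9], [10]. The new ingredient is that the mesh varies in time, according to Lemma 1.

Choose an integer $b\ge1$ with $C\le b$ and $|a^k|\le b$ for all $k$. Fix an integer $L\ge1$, and put $M:=e^{2bL}$ and $\eta:=M^{-n}$. By (12), $\|\Phi(t,s,x)\|\le M$ whenever $x\in K$ and $0\le t-s\le L$.

*Step 1: Linearization.* Take any $\varepsilon>0$ small enough that $2LM^2\omega(2M\varepsilon)\le\eta$. For $x,\bar x\in K$, let $z(t):=\xi(t,\bar x)-\xi(t,x)$. We claim that $|z(s)|\le\varepsilon$ implies

$$|z(t)-\Phi(t,s,x)z(s)|\le\eta|z(s)|\qquad\forall\,t\in[s,s+L].\tag{16}$$

We may assume $z(s)\ne0$. We have $\dot z=A(t,\xi(t,x))z+e$ with $|e|\le\omega(|z|)|z|$. As long as $|z|\le2M|z(s)|$, variation of constants bounds the left side of (16) by
$$LM\cdot\omega(2M\varepsilon)\cdot2M|z(s)|\le\eta|z(s)|.$$
This gives $|z(t)|\le(M+\eta)|z(s)|<2M|z(s)|$. By continuity, both estimates hold on all of $[s,s+L]$.

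*Step 2: Types.* Given $T>0$, put $N:=\lceil T/L\rceil$. The *type* of $x\in K$ is the array
$$\ell_j^i:=\Big\lceil\log\max\big\{s_i\big(\Phi((j+1)L,jL,x)\big),\,\eta\big\}\Big\rceil,\qquad0\le j<N,\ 1\le i\le n.$$
Its entries are integers in $[-2nbL,2bL]$ and are nonincreasing in $i$. There are thus at most $(5nbL)^{nN}$ types. Moreover,

$$\ell_j^1+\dots+\ell_j^k\le n+C+\int_{jL}^{(j+1)L}a^k(t,x)\,dt,\qquad0\le k\le n.\tag{17}$$

For $k=0$ this is trivial, and if $s_k\ge\eta$ it follows from (12). Otherwise, the product of the first $k$ truncated singular values is at most $\eta M^{n-1}=e^{-2bL}$, while the integral is at least $-bL$.

*Step 3: Partitioning the points of one type.* Fix a type that occurs. Take $u_j$ from Lemma 1 and put $r_j:=\varepsilon e^{-u_j}\le\varepsilon$. We construct successively finer partitions of the points of this type, so that each cell $Z$ of level $j$ has $\operatorname{diam}\xi(jL,Z)\le r_j$.

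At level $0$, we need at most $C_\varepsilon e^{nu_0}$ cells, where $C_\varepsilon$ depends only on $K$ and $\varepsilon$.

Let $Z$ be a cell of level $j<N$, and pick $x\in Z$. By (16), the set $\xi((j+1)L,Z)$ lies within distance $\eta r_j$ of an ellipsoid with semiaxes $s_ir_j$. It therefore lies in a box with sides $4e^{\ell_j^i}r_j$. Cutting this box into cubes of side $r_{j+1}/\sqrt n$ divides $Z$ into at most
$$(5\sqrt n)^n\exp\sum_{i=1}^n(\ell_j^i+u_{j+1}-u_j)^+$$
cells of level $j+1$.

By Lemma 1, there are at most $C_\varepsilon(5\sqrt n)^{nN}\exp\sum_im^i$ cells of level $N$. By Step 1, any two points in such a cell have $d_T$-distance less than $2M\varepsilon$.

*Step 4: The schedule.* Let $J_i$ attain the maximum defining $m^i$, and put $k_j:=\#\{i:J_i>j\}$. The sequence $k_j$ is nonincreasing, so $\kappa(t):=k_{\lfloor t/L\rfloor}$ is a schedule. For any $x$ of the given type, (17) yields
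$$\sum_im^i=\sum_{j<N}\sum_{i:\,J_i>j}\ell_j^i\le\sum_{j<N}\big(\ell_j^1+\dots+\ell_j^{k_j}\big)\le N(n+C)+bL+\int_0^Ta^{\kappa(t)}(t,x)\,dt.$$

Summing over the types, we find that $\limsup_T\frac1T\log S(2M\varepsilon,T)$ exceeds the right side of (13) by at most
$$\frac{n+C+n\log(25n^{3/2}bL)}{L}.$$
Let $\varepsilon\searrow0$ and then $L\to\infty$. ∎

### C. Proof of Theorem 1

**Part 1.** Uniform linearization is not available here. Instead, we bound the number of disjoint $d_T$-balls by bounding their volumes from below, a principle used by Gromov [15] for holomorphic maps. We show that each ball away from the boundary of $\operatorname{co}K$ contains, at some time, a tube of controlled length and width.

Put $H:=\operatorname{co}K$ and fix $\delta>0$. Let $a^1(t):=\hat\mu_{\sigma(t)}+\delta$ and $a^n(t):=\hat\chi_{\sigma(t)}+\delta$, regarded as two functions also when $n=1$. Take $C$ so that (14) holds for both, with $k=1$ and $k=n$ respectively. Since $S$ is nondecreasing in $T$, it suffices to treat integers $T\ge1$.

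Fix $\varepsilon\in(0,1]$, and for $j=0,\dots,T-1$ put
$$\zeta:=\frac{\varepsilon}{T+1},\qquad M:=e^{C+\sup|a^1|},\qquad\lambda_j:=\exp\Big(C+\max_{t\in[j,T]}\int_j^ta^1\Big)\ge1.$$
If the segment from $\xi(j,y)$ to $\xi(j,z)$ lies in $\xi(j,H)$, then integrating along it gives

$$|\xi(t,y)-\xi(t,z)|\le\lambda_j|\xi(j,y)-\xi(j,z)|\qquad\forall\,t\in[j,T].\tag{18}$$

For $t\in[j,j+1]$, the same estimate holds with $M$ in place of $\lambda_j$.

For $x\in K$ and $0\le j\le T$, let $U_j=U_j(x)$ be the connected component of $x$ in
$$\{y\in\mathbb R^n:d_T(x,y)<\varepsilon-j\zeta\}.$$
These sets are bounded and open, and $\overline{U_{j+1}}\subset U_j$. Every $z\in\partial U_j$ satisfies $d_T(x,z)=\varepsilon-j\zeta$.

We claim that if $U_0\subset H$, then for some $j<T$,

$$\operatorname{vol}\xi(j,U_0)\ge c\,\zeta^n\lambda_j^{1-n},\tag{19}$$

where $c>0$ depends only on $n$ and $M$.

*Step 1: Choice of $j$.* Let $j<T$ be the least index for which there are $y^*\in\overline{U_{j+1}}$ and $t^*\in[j,j+1]$ with
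$$|\xi(t^*,y^*)-\xi(t^*,x)|\ge\zeta.$$
Such an index exists, because a point of $\partial U_T$ has $d_T$-distance $\zeta$ from $x$ and belongs to every $\overline{U_{j+1}}$. By minimality and nesting,

$$|\xi(t,z)-\xi(t,x)|<\zeta\qquad\forall\,z\in\overline{U_j},\ 0\le t<j.\tag{20}$$

*Step 2: Width.* Put $r:=\zeta/\lambda_j$. We show that, for each $y\in\overline{U_{j+1}}$, the open ball of radius $r$ about $\xi(j,y)$ lies in $\xi(j,U_j)$.

Suppose not, and let $w$ be a point outside the open set $\xi(j,U_j)$ that is nearest to $\xi(j,y)$. Then $|w-\xi(j,y)|<r$, and the segment between these points lies in $\xi(j,\overline{U_j})\subset\xi(j,H)$. In particular, $w=\xi(j,z)$ with $z\in\partial U_j$. For $t\in[j,T]$, (18) gives
$$|\xi(t,z)-\xi(t,x)|<\zeta+\varepsilon-(j+1)\zeta=\varepsilon-j\zeta.$$
For $t<j$, the same strict bound follows from (20). Thus $d_T(x,z)<\varepsilon-j\zeta$, which contradicts $z\in\partial U_j$.

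*Step 3: Length.* Choose a maximal set of points of $\xi(j,\overline{U_{j+1}})$ with mutual distances at least $r$, and let $m$ be their number. The open $r$-balls about them cover $\xi(j,\overline{U_{j+1}})$, and by Step 2 they lie in $\xi(j,U_j)$.

At time $t^*$, the images of these balls have diameter at most $2Mr$. They cover the connected set $\xi(t^*,\overline{U_{j+1}})$, on which the distance to $\xi(t^*,x)$ takes every value in $[0,\zeta]$. Hence $2Mrm\ge\zeta$, that is, $m\ge\lambda_j/(2M)$. The $m$ concentric balls of radius $r/2$ are disjoint, and adding their volumes proves (19).

*Step 4: Counting.* Let $E\subset K$ be a maximal set with mutual $d_T$-distances at least $3\varepsilon$. Then $S(3\varepsilon,T)\le\#E$, and the sets $U_0(x)$, $x\in E$, are disjoint.

By (14), $\operatorname{vol}\xi(j,H)\le\exp(C+\int_0^ja^n)\operatorname{vol}H$. Since $\xi(j,\cdot)$ is injective, the number of $x\in E$ with $U_0(x)\subset H$ that satisfy (19) for a given $j$ is at most
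$$c^{-1}\zeta^{-n}\lambda_j^{n-1}\exp\Big(C+\int_0^ja^n\Big)\operatorname{vol}H.$$

If $U_0(x)\not\subset H$, then this connected set contains a point of $\partial H$. The points so obtained have mutual $d_T$-distances at least $\varepsilon$. By (18) and the convexity of $H$, their Euclidean distances are at least $\varepsilon/\lambda_0$. The boundary of a convex body is a Lipschitz image of the sphere, so their number is at most a constant times $(\lambda_0/\varepsilon)^{n-1}$.

Altogether, for some $C'$ independent of $T$,
$$S(3\varepsilon,T)\le C'(T+1)^{n+1}\max_{0\le s\le t\le T}\exp\Big(\int_0^sa^n+(n-1)\int_s^ta^1\Big).$$
The modes outside $\mathcal P_\infty^+$ contribute $o(T)$ to the exponent, and $\delta$ contributes at most $n\delta T$. Letting $\delta\searrow0$ proves (7).

**Part 2.** By (14) with $H=K$, Theorem 2 applies with $a^k(t,x):=\hat\mu_{\sigma(t)}^k+\delta$ for $k\ge1$. It gives $h(f_\sigma,K)\le\Lambda_\sigma((\hat\mu_p^k))+\delta$ for every $\delta>0$.

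**Part 3.** Fix $\delta>0$. Choose $t_\delta$ so that, for $t\ge t_\delta$ and $k\in\mathcal D$, the dominance condition holds and
$$\chi_k(A(t,v))\ge\check\chi_{\sigma(t)}^k-\delta\qquad\forall\,v\in\xi(t,K).$$
Let $T>t_\delta$, and let $\kappa$ be a schedule with values in $\mathcal D\cup\{0\}$. For $1\le k\le n$, let $t_k$ be the larger of $t_\delta$ and the length of $\{\kappa\ge k\}$. Put $t_{n+1}:=0$ and $t_0:=t_1$. We estimate the volume of $\Psi(K)$ for the times $t_1,\dots,t_n$.

*Step 1: Cones.* Let $\dot z=B(t)z$, where $B(t)$ is $k$-dominant for all $k\in\mathcal D$ and $t\ge t_\delta$. For $0\le k\le n$, we claim that

$$z_i(t_i)=0\ \text{ for all }i>k\quad\Longrightarrow\quad z(t)\in\mathcal C_k\ \text{ for all }t\in[t_{k+1},t_k].\tag{21}$$

This is trivial for $k=n$. Suppose it holds for $k+1$, and assume the left side of (21). Then $z(t_{k+1})$ lies in $\mathcal C_{k+1}$ and has zero $(k+1)$-th coordinate, so it lies in $\mathcal C_k$. If $t_k>t_{k+1}$, then $k\in\mathcal D$, and Lemma 2 completes the induction.

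For $k=0$ we have $\mathcal C_0=\{0\}$. Thus only the zero solution has $z_i(t_i)=0$ for all $i$.

The difference of two solutions from $K$ solves such an equation, with $B(t)$ the average of $A(t,\cdot)$ over the segment joining them. Hence $\Psi$ is injective on $K$. Taking $B(t)=A(t,\xi(t,x))$ shows that $J_x\Psi(x)$ is invertible for $x\in K$.

*Step 2: The determinant.* Fix $x\in K$, write $A=A(t,\xi(t,x))$, and let $Z(t):=\Phi(t,0,x)J_x\Psi(x)^{-1}$. The $i$-th row of $Z(t_i)$ is the $i$-th unit row.

Split the first $k$ columns of $Z$ into a $k\times k$ upper block $Y_k$ and a lower block $W_k$. By (21), on $[t_{k+1},t_k]$ we have $|W_ku|\le|Y_ku|$ for all $u\in\mathbb R^k$. Since $Z$ is invertible, so is $Y_k$, and $G:=W_kY_k^{-1}$ has norm at most $1$.

Now $\dot Y_k=(A_{11}+A_{12}G)Y_k$ and $|\operatorname{tr}(A_{12}G)|\le\|A_{12}\|_*$. Liouville's formula gives
$$\log|\det Y_k(t_k)|-\log|\det Y_k(t_{k+1})|\ge\int_{t_{k+1}}^{t_k}\chi_k(A)\,dt.$$
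Expanding along the last row gives $\det Y_k(t_k)=\det Y_{k-1}(t_k)$, where $\det Y_0:=1$. Also, $Y_n(0)=J_x\Psi(x)^{-1}$. The sum over $k$ therefore telescopes to
$$\log|\det J_x\Psi(x)|\ge\sum_{k=1}^n\int_{t_{k+1}}^{t_k}\chi_k(A)\,dt\ge\int_0^T\check\chi_{\sigma(t)}^{\kappa(t)}\,dt-\delta T-C_\delta.$$
Here $C_\delta$ accounts for $[0,t_\delta]$ and does not depend on $x$, $\kappa$, or $T$.

By injectivity, $\operatorname{vol}\Psi(K)=\int_K|\det J_x\Psi|$. Insert this in (15), maximize over $\kappa$, and let $T\to\infty$ and then $\delta\searrow0$. This proves (11). ∎

### D. Proof of Theorem 3

**Part 1.** The statements about time-invariant modes follow from Corollary 2 with $\gamma=0$ and $\alpha_p^k=c_p^k-c_p^{k-1}$. For (7), use the array in item 1 of Remark 1.

In general, put $b:=2\max_{p,k}|c_p^k|$. For $0\le k\le n$, let $D_p^k$ be diagonal, with its first $k$ entries equal to $c_p^k/k$ and the others equal to $-b$. For $l\le k$, its $l$ largest entries sum to $lc_p^k/k\le c_p^l$. For $l>k$, they sum to $c_p^k-(l-k)b\le c_p^l$.

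Choose $0=T_0<T_1<\cdots$ that realize the upper limit in (3) and satisfy $T_{j-1}/T_j\to0$. Let $\kappa_j$ be a maximizing schedule on $[0,T_j]$, and define
$$f_p(t,x):=D_p^{\kappa_j(t)}x,\qquad t\in[T_{j-1},T_j).$$
Then (8) and Assumption 1 hold, so $h(f_\sigma,K)\le\Lambda_\sigma(c)$.

For the converse, let $t_i$ be the length of $\{\kappa_j\ge i\}$. The map $\Psi$ is linear and diagonal. Its log-determinant is the integral over $[0,T_j]$ of the sum of the first $\kappa_j(t)$ diagonal entries of the system matrix. Hence
$$\log\det\Psi=\int_0^{T_j}c_{\sigma(t)}^{\kappa_j(t)}\,dt+O(T_{j-1}),$$
and (15) gives $h(f_\sigma,K)\ge\Lambda_\sigma(c)$.

**Part 2.** We first build maps of rank at most one that fix large finite sets, adapting Kaufman's construction [16].

Let $e_1=0,e_2,\dots,e_m$ be a maximal set in the closed unit ball of $\mathbb R^{n-1}$ with mutual distances at least $1/2$. Comparing volumes gives $m\ge2^{n-1}$. Take a smooth $\phi:\mathbb R^{n-1}\to[0,1]$ with $|\nabla\phi|\le10$ that equals $1$ for $|y|\le1/8$ and $0$ for $|y|\ge1/4$. Starting from $g_0:=0$ and $E_0:=\{0\}$, define
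$$g_{l+1}(y):=\sum_{i=1}^m\Big(\phi(y-e_i)\,e_i+\tfrac1{10}\,g_l\big(10(y-e_i)\big)\Big),\qquad E_{l+1}:=\bigcup_{i=1}^m\big(e_i+\tfrac1{10}E_l\big).$$
The following properties hold by induction.

- We have $g_l(0)=0$, $|g_l|\le10/9$, and $g_l(y)=0$ for $|y|\ge5/4$. Indeed, the summands vanish outside the disjoint balls $|y-e_i|<1/4$.
- The Jacobian $Jg_l$ has rank at most $1$ and norm at most $10$. Indeed, $Jg_{l+1}(y)$ equals $Jg_l(10(y-e_i))$ for $|y-e_i|<1/8$, and $e_i\nabla\phi(y-e_i)^\top$ on the rest of the $i$-th ball.
- The set $E_l$ lies in $\{|y|\le10/9\}$, has $m^l$ points with mutual distances at least $10^{-l}$, and is fixed pointwise by $g_l$. This uses $1/9<1/8$ and $1/2-2/9>1/10$.

Starting from $T_1:=1$, define
$$l_j:=\lceil jT_j\rceil,\qquad T_j':=11T_j+l_j\log10,\qquad T_{j+1}:=T_j'+3,\qquad\theta_j:=\tfrac12e^{-11T_j}.$$
Take smooth $\beta_j:\mathbb R\to[0,1]$ with $|\beta_j'|\le2$, equal to $1$ on $[T_j,T_j']$ and supported in $[T_j-1,T_j'+1]$. On $\mathbb R^{n-1}\times\mathbb R$, consider
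$$\dot y=\sum_j\beta_j(\log s)\,\theta_js\;g_{l_j}\Big(\frac y{\theta_js}\Big),\qquad\dot s=s,$$
with $\dot y:=0$ for $s\le1$. This vector field is smooth, and at most one summand is nonzero at each point.

The derivative of $\dot y$ in $y$ has rank at most $1$ and norm at most $10$. Its derivative in $s$ has norm at most $\theta_j(3\cdot\frac{10}9+10\cdot\frac54)<1$. Thus $\|J_xf\|_*\le10+\sqrt2<12$. This also bounds every partial sum of eigenvalues of the symmetric part of $J_xf$.

For $q\in E_{l_j}$, the curve $(y,s)=(\theta_je^tq,\,e^t)$ solves the system on $[T_j,T_j']$. Extend it backward to time $0$. The right side of the $y$-equation is $10$-Lipschitz in $y$ and vanishes at $y=0$, so
$$|y(0)|\le e^{10T_j}\,\theta_je^{T_j}\cdot\tfrac{10}9=\tfrac59,\qquad s(0)=1.$$
These solutions therefore start in $K$. At time $T_j'$, their mutual distances are at least $\theta_je^{T_j'}10^{-l_j}=1/2$. Hence $S(1/4,T_j')\ge2^{(n-1)l_j}$. Since $T_j'/l_j\to\log10$, the claim follows. ∎

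## VII. Conclusion

Both general entropy bounds of [7] were improved by averaging growth rates along a nonincreasing order schedule. The bound (7) needs only the original hypotheses, (9) needs uniform continuity of the Jacobians near the reachable sets, and (11) needs an invariant cone for each order below $n$ that it uses. With Euclidean norms, the two upper bounds are optimal in terms of their constants when time-varying modes are allowed.

These results do not replace the block-diagonal bounds of [7], which use further structure. We also leave open whether time-invariant modes attain (9) for every array in Theorem 3, and in which dimensions below $41$ Assumption 1 can be removed.

## Appendix: Proofs of technical lemmas

### A. Proof of Lemma 1

Put $d_j^i:=m^i-\sum_{j'<j}\ell_{j'}^i\ge0$ and $u_j:=\min_id_j^i$. Fix $i$ and let $w_j:=d_j^i-u_j$. Then
$$w_j-w_{j+1}=\ell_j^i+u_{j+1}-u_j,\qquad w_0=m^i-u_0.$$
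Write $w_j=\max\{w_j',w_j''\}$, where
$$w_j':=\max_{l\ge i}(d_j^i-d_j^l)\ge0,\qquad w_j'':=\max_{l\le i}(d_j^i-d_j^l).$$
From $j$ to $j+1$, the difference $d^i-d^l$ changes by $\ell_j^l-\ell_j^i$. So $w'$ is nonincreasing and $w''$ is nondecreasing. It follows that $(w_j-w_{j+1})^+\le w_j'-w_{j+1}'$. Summing over $j$ gives
$$\sum_{j<N}(w_j-w_{j+1})^+\le w_0'\le w_0=m^i-u_0.\qquad∎$$

### B. Proof of Lemma 2

Write $z=(y,w)\in\mathbb R^k\times\mathbb R^{n-k}$ and $q:=|y|^2-|w|^2$. At a time when $q<0$, choose $y'$ with $|y'|=|w|$ and $|y'-y|=|w|-|y|$, and put $z':=(y',w)$. Dominance gives $z'^\top Q_kBz'\ge0$. Since $|z|,|z'|\le\sqrt2|w|$,
$$\dot q=2z^\top Q_kBz\ge-2\|B\|(|z|+|z'|)|z-z'|\ge-4\sqrt2\,\|B\|\,|w|(|w|-|y|)\ge6\|B\|q.$$
Hence $q\exp(-6\int\|B\|)$ is nondecreasing on every interval where $q<0$. So $q$ cannot pass from a nonnegative value to a negative one. ∎
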